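\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{d_{\rm KL}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\creg}{c_{\rm reg}}
\newcommand{\Ga}{\operatorname{Ga}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Spike-and-slab shrinkage posteriors contract\\ at the rate of the pruned network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Node selection starts from an oversized network and aims to return one that is both accurate and small. Jantre, Bhattacharya and Maiti gave contraction rates for variational node selection under the spike-and-slab group lasso (SS-GL) and group horseshoe (SS-GHS) priors. Their rates grow polynomially with the widths before pruning. For the same slabs, variational families and untempered objective, we prove an oracle inequality that controls the error and the number of surviving weights together. It covers dense and convolutional layers. When the inclusion probabilities decrease with the node index, the widths before pruning enter only through their logarithm. A single prior then attains the minimax rate, with no logarithmic factor, over H\"older classes on supports of unknown dimension and over inhomogeneous Besov classes. On H\"older balls we determine the exact orders of the error and of the size as functions of the pruning strength, and we show that neither order can be improved without worsening the other.
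\end{abstract}

\section{Introduction}
The theory of sparse Bayesian neural networks (BNNs) began with the selection of edges \cite{PR,CA,BSC}. Selecting nodes or channels is more useful at test time, because it shrinks the weight matrices themselves. A user who starts from a deliberately wide network hopes to end with the accuracy and the size of a network chosen with knowledge of the truth.

Jantre, Bhattacharya and Maiti \cite{JBM} proposed the SS-GL and SS-GHS priors for this task, together with mean-field variational families. Consider a dense network with $L$ hidden layers and widths $k_l$. Suppose that some network with $s_l^*$ active rows in its $l$th weight matrix has squared approximation error $\xi$. Their Theorems 1 and 3 give the squared Hellinger rate
\begin{equation}\label{e:old}
\bar\epsilon_n^2=\Big(\xi+\sum_{l=0}^L r_l\Big)\sum_{l=0}^L u_l,\qquad r_l=\frac{s_l^*(k_l+1)\vartheta_l}{n},
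\end{equation}
where $u_l$ and $\vartheta_l$ are at least of order $\log n$.

The rate \eqref{e:old} charges a surviving node for all of its incoming weights, including those that come from pruned nodes. It therefore says nothing once a width reaches $n$. It also exceeds the minimax rate by logarithmic factors, and it gives no bound on the size of the fitted network. Two further questions are left open in \cite{JBM}: the extension to convolutional networks, and the approximation of nonparametric classes by networks with few, densely connected nodes. We address all of these points.

\subsection{Related Work}
\noindent\textbf{Sparse Bayesian neural networks.} Variational node selection with a Gaussian slab was analyzed in \cite{JBM0}. Kong et al.\ \cite{Kong} obtained adaptive rates for the exact posterior of a node-sparse network, using a prior whose logarithm is quadratic in the layer sizes. We borrow that quadratic penalty and realize it with independent indicators. Ohn and Lin \cite{OL} adapt by aggregating variational posteriors over architectures. Castillo and Egels \cite{CE} adapt to smoothness and intrinsic dimension with one wide network, heavy-tailed weights and a tempered variational posterior. Further results for exact or tempered posteriors appear in \cite{KK,ACE,NWA}. All these nonparametric rates for networks lose a power of $\log n$, and \cite[Section 7.1]{NWA} leaves open whether the loss is necessary.

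\medskip\noindent\textbf{Approximation theory.} Logarithmic losses also occur for least squares \cite{SH}. They were removed for univariate Lipschitz functions in \cite{OB}. Building on \cite{SYZ}, Nagler \cite{Nag} recently removed them for all H\"older balls, using a ReLU architecture tuned to the smoothness. The regression rates for fully connected networks on low-dimensional supports \cite{NL} and on Besov classes \cite{YF} still contain logarithms.

\subsection{Our Contributions}
\begin{itemize}
\item We prove a nonasymptotic oracle inequality for the SS-GL and SS-GHS variational posteriors, for dense and convolutional networks and any design (Theorem~\ref{t:main}). With the tuning of \cite{JBM} and fixed depth, it removes the factor $\sum u_l$ from \eqref{e:old}. With our tuning, it also replaces the widths $k_l$ by the width of the pruned network (Corollary~\ref{c:compare}).
\item We obtain adaptive minimax rates with no logarithmic factor (Theorem~\ref{t:rate}). To our knowledge these are the first such rates for a variational BNN.
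\item We show that the variational posterior lies on the optimal frontier between accuracy and size over a polynomial range of pruning strengths. For ReLU this holds over a polynomial range of depths as well (Theorem~\ref{t:front}).
\end{itemize}

\section{Preliminaries}
\subsection{Bayesian Neural Networks}
We observe $n\ge3$ independent pairs with $Y_i=\eta_0(X_i)+e_i$. Here $X_i\sim P_X$ on $[0,1]^p$, the error $e_i\sim N(0,1)$ is independent of $X_i$, and $\eta_0\in L^2(P_X)$. A plain $\E$ denotes expectation over the data. For a network $\eta_\theta$ put $\Delta_\theta=\eta_\theta-\eta_0$. The log-likelihood ratio and the squared Hellinger distance to the truth are
\[
\ell(\theta)=\sum_{i=1}^n\Big(e_i\Delta_\theta(X_i)-\tfrac12\Delta_\theta(X_i)^2\Big),\qquad
\dH^2(\theta)=1-\int e^{-\Delta_\theta^2/8}\,dP_X .
\]
We shall use
\begin{equation}\label{e:hell}
\tfrac19\int\min(\Delta_\theta^2,1)\,dP_X\le\dH^2(\theta)\le\int\min(\Delta_\theta^2,1)\,dP_X .
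\end{equation}
Write $[y]_K$ for $y$ clipped to $[-K,K]$. If $|\eta_0|\le K$, then \eqref{e:hell} turns our bounds into $L^2(P_X)$ bounds for $[\eta_\theta]_K$. The likelihood itself involves no clipping.

The network has $L\ge1$ hidden layers. Level $l$ consists of $k_l$ channels $h_{l,i}\in\R^{p_l}$. Level $0$ is the input, and $k_{L+1}=p_{L+1}=1$. For $l=0,\dots,L$, fix matrices $A_{l1},\dots,A_{lm_l}\in\R^{p_{l+1}\times p_l}$ whose rows have $\ell_1$ norm at most one. Set
\[
a_{l+1,j}=w_{lj0}\one+\sum_{i=1}^{k_l}\sum_{v=1}^{m_l}w_{ljiv}A_{lv}h_{l,i},\qquad h_{l+1,j}=\psi(a_{l+1,j}),\qquad\eta_\theta=a_{L+1,1}.
\]
The \emph{dense} network of \cite{JBM} is the case $p_l=m_l=1$, $A_{l1}=1$. Other choices give convolutions with strides and padding, average pooling and flattening. The row $w_{lj}$ has $D_l=m_lk_l+1$ entries. Put
\[
N=\max\Big(n,\,L+1,\,\max_lD_l,\,\max_lp_l\Big),\qquad B(\theta)=\prod_{l=0}^L\max\Big(1,\max_j\|w_{lj}\|_1\Big).
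\]
There are at most $N^2$ rows and at most $N^3$ weights.

Each row has an indicator $z_{lj}\in\{0,1\}$, with $z_{L1}=1$. Let $\Theta_z$ be the set of $\theta$ with $w_{lj}=0$ whenever $z_{lj}=0$. Put $s_l=\sum_jz_{lj}$, $s_{-1}=k_0$ and $|z|=\sum_{l=0}^Ls_l$. We always have $\psi(0)=0$, so a pruned channel vanishes. In an active row, a weight that multiplies a pruned channel is called \emph{idle}, and the other weights are called \emph{live}. Only live weights affect $\eta_\theta$. Their number is
\[
W(z)=\sum_{l=0}^LW_l(z),\qquad W_l(z)=s_l(m_ls_{l-1}+1).
\]
For dense networks, $W(z)$ is the FLOPs count used in \cite{JBM}.

\subsection{Variational Inference}
Let $\pi$ be a prior on $\theta$, $z$ and the scale variables, and let $\mathcal Q$ be a variational family. Up to a term free of $q$, the negative ELBO is
\[
\mathcal L(q)=\KL(q,\pi)-\E_q\ell(\theta).
\]
A \emph{variational posterior} is any measurable choice $\Pi^*\in\mathcal Q$ with $\mathcal L(\Pi^*)\le\inf_{\mathcal Q}\mathcal L+1$. A tilde denotes the marginal law of $(\theta,z)$.

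\section{Structured Sparsity: Spike-and-Slab Hierarchical Priors}
Under both priors the $z_{lj}\sim{\rm Ber}(\lambda_{lj})$, $l<L$, are independent of each other and of the scales. Given these variables the rows are independent, with
\[
w_{lj}\sim(1-z_{lj})\delta_0+z_{lj}N(0,V_{lj}I).
\]
Under both variational families the pairs $(w_{lj},z_{lj})$ and the individual scales are mutually independent. Here $z_{lj}\sim{\rm Ber}(\gamma_{lj})$ with $\gamma_{lj}\in[0,1]$ and $\gamma_{L1}=1$. A pruned row is zero, and an active row is Gaussian with arbitrary mean and diagonal covariance. The slabs and families below are those of \cite{JBM}. We write $\Ga(a,b)$ for the Gamma law with shape $a$ and rate $b$.

\subsection{Spike-and-slab group lasso (SS-GL)}
\noindent\textbf{Prior:} $V_{lj}=\sigma_0^2\tau_{lj}^2$. The global scale is $\varsigma^2\sim\Ga(a_0,b_0)$. Given it, the local scales $\tau_{lj}^2\sim\Ga((D_l+1)/2,\varsigma^2/2)$ are independent. For this prior we put $\creg=\infty$ in all formulas.

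\smallskip\noindent\textbf{Variational family:} $\varsigma^2$ and each $\tau_{lj}^2$ are log-normal.

\subsection{Spike-and-slab group horseshoe (SS-GHS)}
\noindent\textbf{Prior:} $V_{lj}^{-1}=\sigma_0^{-2}\{\creg^{-2}+(\alpha_{lj}\beta_{lj}\zeta_a\zeta_b)^{-1}\}$. The local scales $\alpha_{lj},\beta_{lj}$ and the global scales $\zeta_a,\zeta_b$ are independent. The variables $\alpha_{lj}$, $1/\beta_{lj}$, $\zeta_a/d_0^2$ and $1/\zeta_b$ have law $\Ga(1/2,1)$. Thus $\sqrt{\alpha_{lj}\beta_{lj}}$ and $\sqrt{\zeta_a\zeta_b}$ are half-Cauchy.

\smallskip\noindent\textbf{Variational family:} $\zeta_a,\zeta_b$ and each $\alpha_{lj},\beta_{lj}$ are log-normal.

\subsection{Inclusion probabilities}
We allow $\lambda_{lj}$ to depend on $j$, and write
\[
\lambda_{lj}=\frac{e^{-c_{lj}}}{k_{l+1}},\quad c_{lj}\ge1,\qquad\pen(z)=\sum_{l<L}\sum_jc_{lj}z_{lj}.
\]
The tuning of \cite[Corollaries 2 and 4]{JBM} is $c_{lj}=C_l(k_l+1)\vartheta_l$. Dependence on $j$ changes only the constants in the Bernoulli terms of the ELBO, so the algorithm of \cite{JBM} applies unchanged.

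\section{Structurally Sparse BNNs: Theory}
We use the following conditions.
\begin{enumerate}
\item[A.1] The activation $\psi$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$, and $\psi(0)=0$.
\item[A.2] For a constant $C_0$, one of the following holds. The chosen case defines weights $\omega_l$.
\begin{enumerate}
\item[(a)] For each $T\ge2$ there is a piecewise polynomial $\psi_T$, with degree and number of pieces at most $T^{C_0}$, such that $\sup_{\R}|\psi-\psi_T|\le e^{-T}$. Then $\omega_l=(L+1-l)^2\log N$.
\item[(b)] $\psi$ is piecewise linear with finitely many pieces. Then $\omega_l=(L+1)\log N$.
\item[(c)] The prior is SS-GHS with $\creg\le N^{C_0}$. Then $\omega_l=(L+1)\log N$.
\end{enumerate}
\item[A.3] $\sigma_0,a_0,b_0,d_0$ are fixed, and $\creg\in[1,\infty]$.
\end{enumerate}
ReLU satisfies (a) and (b). SiLU, GELU and $\tanh$ satisfy (a). Indeed, each is analytic and $O(1+|x|)$ on the strip $|{\rm Im}\,x|\le1$, and is exponentially close to an affine function on each half-line. It suffices to take Taylor polynomials of degree $O(T)$ on $O(T)$ unit intervals. Case (c) needs nothing of $\psi$ beyond A.1. The value $\creg=\infty$ is the unregularized horseshoe.

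Put $H(z)=\sum_{l=0}^L\omega_lW_l(z)$, and let $\rho\ge1$ be any number such that
\begin{equation}\label{e:rho}
H(z)\le\rho\pen(z)+\omega_L\quad\text{for all }z.
\end{equation}
Such a number exists, because $\pen(z)=0$ implies $H(z)=\omega_L$.

\subsection{Posterior contraction of SS-GL and SS-GHS}
Define
\begin{equation}\label{e:oracle}
\mathcal R_n=\omega_L+\inf_{z,\ \theta\in\Theta_z}\Big\{n\|\eta_\theta-\eta_0\|_{L^2(P_X)}^2+\pen(z)+W(z)\big(L+\log(NB(\theta))\big)+\frac{\|\theta\|_2^2}{\creg^2}\Big\}.
\end{equation}

\begin{theorem}\label{t:main}
Let A.1--A.3 hold. For both SS-GL and SS-GHS,
\[
\E\int\dH^2\,d\Pi^*\le C\frac{\rho\,\mathcal R_n}{n},\qquad\E\int\pen(z)\,d\Pi^*\le C\mathcal R_n ,
\]
where $C$ depends only on $\psi,C_0,\sigma_0,a_0,b_0,d_0$. In particular, with $\epsilon_n^2=\rho\mathcal R_n/n$, we have $\Pi^*(\dH>M_n\epsilon_n)\to0$ in probability for every $M_n\to\infty$.
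\end{theorem}

Only live weights are charged in \eqref{e:oracle}. For SS-GL and the unregularized horseshoe, their magnitude enters only logarithmically. Hence the widths before pruning can enter $\mathcal R_n$ polynomially only through $\pen$. To prevent this we use the \emph{ordered tuning} with pruning strength $\mu\ge1$:
\begin{equation}\label{e:order}
c_{0j}=\mu\omega_0(m_0k_0+m_1j),\qquad c_{lj}=\mu\omega_l(m_l+m_{l+1})j\quad(1\le l<L).
\end{equation}
It satisfies
\begin{equation}\label{e:Hpen}
H(z)\le2\pen(z)/\mu+\omega_L,
\end{equation}
so we may take $\rho=2$. To see this, use $\sum_jjz_{lj}\ge\max(s_l,s_l^2/2)$, $\omega_l\le\omega_{l-1}$ and, for $1\le l<L$, $s_ls_{l-1}\le(s_l^2+s_{l-1}^2)/2$. The weights other than biases then contribute at most $\pen(z)/\mu$ to $H(z)$, and so do the hidden biases. The output bias contributes $\omega_L$.

For the comparison with \eqref{e:old}, we recall its ingredients. The number $\xi$ is the squared uniform distance from $\eta_0$ to the dense networks that have at most $s_l^*$ nonzero rows in layer $l$, each of Euclidean norm at most $B_l$. We take $s_l^*,B_l\ge1$. Further,
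\[
u_l=u=\log(nL)+\sum_m\log(k_mk_{m+1}),\qquad\vartheta_l=x_l-\log x_l+2\log n+2L+2\sum_m\log B_m ,
\]
where $x_l=\lambda_{\rm pen}B_l^2/(k_l+1)$ and $\lambda_{\rm pen}>0$ is determined by the slab. For SS-GHS, $\lambda_{\rm pen}\ge\creg^{-2}$ and $u$ has the extra term $\log\creg^2$.

\begin{corollary}\label{c:compare}
Let A.1--A.3 hold for a dense network.
\begin{enumerate}
\item[(i)] Use the tuning of \cite{JBM} with $C_l\asymp1$, and suppose $\bar\epsilon_n\to0$. Then for large $n$,
\[
\E\int\dH^2\,d\Pi^*\lesssim\frac{L}{L+\log n}\,\bar\epsilon_n^2 .
\]
For fixed $L$ the right side is $O(\xi+\sum r_l)$.
\item[(ii)] Use \eqref{e:order} with $\mu=1$. Let $L$ be fixed, $\log N\lesssim\log n$ and $s=\max_ls_l^*$. Then
\[
\E\int\dH^2\,d\Pi^*\lesssim\xi+\frac{s(s+p)\log(n\max_lB_l)}{n}+\frac{\sum_ls_l^*B_l^2}{n\creg^2}.
\]
\end{enumerate}
\end{corollary}

\subsection{Exact rates for accuracy and compression}
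Fix $t$, and let $x^{(1)},\dots,x^{(p_1)}\in[0,1]^t$ be patches, each a list of $t$ coordinates of $x$. A \emph{patch network} has a first convolution over these patches ($k_0=1$, $m_0=t$), followed by $1\times1$ convolutions and global average pooling. It computes $p_1^{-1}\sum_ug_\theta(x^{(u)})$, where $g_\theta$ is a dense network on $[0,1]^t$. One patch with $t=p$ gives the dense network itself.

Suppose $\eta_0(x)=p_1^{-1}\sum_ug_0(x^{(u)})$, and let $\bar P$ be the law of a uniformly chosen patch of $X$. Let $\mathcal C^\alpha_t(K)$ be the H\"older ball on $[0,1]^t$ in which the derivatives of order less than $\alpha$, and the H\"older seminorms of the highest ones, are bounded by $K$. We consider two classes of pairs $(g_0,\bar P)$.
\begin{enumerate}
\item[(H)] $g_0\in\mathcal C_t^\alpha(K)$, and for every $j\ge0$ the support of $\bar P$ is covered by $K2^{jd}$ cubes of side $2^{-j}$. Here $0<d\le t$.
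\item[(B)] $d=t$, $|g_0|\le K$, and $\bar P$ has a density bounded by $K$. For every $j\ge0$ there is a function $\Psi_j$, polynomial of degree at most $\lfloor\alpha\rfloor$ on each dyadic cube of side $2^{-j}$, with $\|g_0-\Psi_j\|_{L^r(dx)}\le K2^{-j\alpha}$. Here $0<r\le2$ and $\alpha>t(1/r-1/2)$.
\end{enumerate}
By Whitney's inequality, (B) covers uniformly bounded subsets of balls in the Besov space $B^\alpha_{r,\infty}$; see \cite{DP}. Such functions may be discontinuous. We add two conditions.
\begin{enumerate}
\item[A.4] $\psi(x)-\psi(-x)=x$ and $\sup_x|\psi(x)-x_+|<\infty$. This holds for ReLU, SiLU and GELU.
\item[A.5] The hidden widths are at least $\sqrt n$, and $\log N\lesssim\log n$. The tuning is \eqref{e:order}, with $1\le\mu\le n^{1-c_0}$ for a fixed $c_0>0$.
\end{enumerate}
Throughout, put
\[
b=(n/\mu)^{d/(2\alpha+d)}.
\]

\begin{theorem}\label{t:rate}
Let A.1, A.2(a) and A.3--A.5 hold for a patch network. For each class (H) or (B) there is a constant $L_0$ with the following property. If $L_0\le L\lesssim\log n$, then for large $n$, for both priors and uniformly over the class,
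\[
\E\int\dH^2\,d\Pi^*\lesssim\Big(\frac\mu n\Big)^{2\alpha/(2\alpha+d)},\qquad\E\int W(z)\,d\Pi^*\lesssim\frac{b}{\log n}.
\]
\end{theorem}

Take $\mu=1$ and $L=\lceil\log n\rceil$. The procedure then uses none of $\alpha,d,r,K$, and it contracts at rate $n^{-\alpha/(2\alpha+d)}$ on all these classes at once. In the dense case this is the minimax rate \cite{Stone} for (B), and for (H) with integer $d$. In the convolutional case $p$ may be any power of $n$.

Increasing $\mu$ gives up accuracy in return for a smaller network. The next theorem shows that this exchange is optimal. Let $\widehat\Pi$ be any data-dependent law of pairs $(\theta,z)$ with $\theta\in\Theta_z$, and put
\[
{\rm Risk}(\widehat\Pi)=\sup_{\eta_0\in\mathcal C_p^\alpha(1)}\E\int\dH^2\,d\widehat\Pi,\qquad
{\rm Size}(\widehat\Pi)=\sup_{\eta_0\in\mathcal C_p^\alpha(1)}\E\int W(z)\,d\widehat\Pi .
\]

\begin{theorem}\label{t:front}
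Let the network be dense, let $d=p$ be fixed and let $P_X$ be uniform. Assume A.1 and A.3--A.5. For a large enough constant $L_0$, suppose that either
\begin{enumerate}
\item[(i)] A.2(a) holds and $L\ge L_0$ is fixed, or
\item[(ii)] $\psi$ is ReLU, the $\omega_l$ are those of A.2(b), and $L_0\le L\le n^{-c}\sqrt b$ for a fixed $c>0$.
\end{enumerate}
Then, for both priors and large $n$,
\[
{\rm Risk}(\Pi^*)\asymp b^{-2\alpha/p},\qquad{\rm Size}(\Pi^*)\asymp\frac b{L\log n}.
\]
Moreover, let $\widehat\Pi$ be any procedure on the same architecture with $\E\widehat\Pi(\|\theta\|_\infty>e^{N^2})\le1/4$ throughout the ball. If one of its two criteria is at most of the displayed order, then the other is at least of the displayed order.
\end{theorem}

\subsection{Discussion of theoretical derivations}
\noindent\textbf{The cost of pruned nodes.} Under SS-GHS, each pruned node contributes at least $1-\log2$ to the divergence between a member of $\mathcal Q$ and the exact posterior, because its scales are fitted by log-normal laws. In a wide network this divergence far exceeds $n$, so a direct use of general bounds such as \cite{ZG,AR} gives nothing. We show that essentially the same amount is paid by every member of $\mathcal Q$, and cancel it. For idle weights, we concentrate the scale of the row just enough that all of them together cost $O(1)$.

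\medskip\noindent\textbf{Heavy tails.} With $a_0$ fixed, the SS-GL slab has polynomial tails. A sieve whose complement has exponentially small prior mass must therefore allow exponentially large weights. The SS-GL proof of the prior mass lemma in \cite{JBM} replaces $(1+x)^{-a_0}$ by $e^{-a_0x}$ as $x\to\infty$, which is not valid. We avoid that step by proving an entropy bound for weights up to $e^{N^2}$. It adapts the sign pattern count of \cite{BHLM}. We combine it with offset symmetrization, as in \cite{LRS}, and with a change of measure, as in \cite{Zhang,AR}.

\medskip\noindent\textbf{Removing the logarithm.} A live weight costs about $\log n$, so it must store about $\log n$ bits. We encode $g_0$ on a dyadic tree as in \cite{CDDD}, and cut the tree into pieces of $O(\log n)$ bits, as is done for succinct data structures \cite{GRR}. Each piece is then an entry of a small shared dictionary. The use of such a dictionary inside a network is due to Yarotsky \cite{Yar}, for univariate Lipschitz functions. Two-layer storage, trading depth for weight magnitude, and emulating ReLU by other activations are also known devices \cite{SYZ,OB,ZLZ}. We prove the versions that we need.

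\begin{remark}
The tuning of \cite{JBM} has to be changed in wide networks. Let $L\ge2$ be fixed, $k_1\ge n$, $\log N\lesssim\log n$, $C_l\asymp1$ and $\eta_0$ bounded. Then $c_{1j}\gtrsim n\log n$, while $\theta=0$ gives $\mathcal R_n\lesssim n$. By Theorem~\ref{t:main}, the second hidden layer is empty with probability tending to one. The fitted network is then a constant function.
\end{remark}

\section{Conclusion}
With ordered inclusion probabilities, the SS-GL and SS-GHS variational posteriors pay only logarithmically for the nodes they discard, in both dense and convolutional networks. They adapt at the exact minimax rate. On H\"older balls they keep the smallest order of weights compatible with their accuracy.

\section{Limitations and Future Work}
As in \cite{JBM}, the results concern global optimization of the ELBO. An optimization error $\Gamma$ adds $\Gamma$ to $\mathcal R_n$, but we do not bound $\Gamma$ for gradient methods. For SS-GL we need A.2(a) or (b), so we do not recover the claim of \cite{JBM} for arbitrary Lipschitz activations. If all $c_{lj}$ are of constant order, $\rho$ grows with the widths, and we do not know whether this is necessary. We have not treated max pooling, residual connections or classification.

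\appendix
\section{Definitions and General Lemmas}
Constants $C$ may change from line to line. Put $R=e^{N^2}$ under A.2(a) or (b), and $R=N\creg$ under A.2(c). Let $\mathcal B=\{\|\theta\|_\infty>R\}$.

\begin{lemma}[Perturbation]\label{l:pert}
If the live weights of $\theta,\theta'\in\Theta_z$ differ by at most $\delta$, then
\[
\|\eta_\theta-\eta_{\theta'}\|_\infty\le(L+1)\Lambda^LB(\theta)(1+N\delta)^LN\delta .
\]
\end{lemma}
\begin{proof}
Set the idle weights to zero. Let $\bar B_l$ be $1+N\delta$ times the $l$th factor of $B(\theta)$. It bounds the $\ell_1$ norms of the rows of layer $l$ in both networks. Change one layer at a time. The inputs to layer $l$ are bounded by $\Lambda^l\prod_{i<l}\bar B_i$, and its rows change by at most $N\delta$ in $\ell_1$. The later layers amplify the change by at most $\Lambda^{L-l}\prod_{i>l}\bar B_i$. Sum over $l$.
\end{proof}

\begin{lemma}[Entropy]\label{l:ent}
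Fix $x_1,\dots,x_{2n}\in[0,1]^p$ and $y_1,\dots,y_{2n}\in\R$. For each $z$, the vectors $([\eta_\theta(x_i)-y_i]_n)_{i\le2n}$, $\theta\in\Theta_z\setminus\mathcal B$, have an $\ell_\infty$ cover $\mathcal V_z\subset[-n,n]^{2n}$ of radius $2n^{-2}$. For a constant $C_2$, these covers satisfy
\[
\sum_z|\mathcal V_z|e^{-C_2H(z)}\le1 .
\]
\end{lemma}
\begin{proof}
Since $H(z)\ge|z|\log N$, we have $\sum_ze^{-2H(z)}\le N^{-2}(1+N^{-2})^{N^2}\le1$. So it suffices to show $\log|\mathcal V_z|\le CH(z)$. Delete the pruned channels.

Under (c), $B(\theta)\le(NR)^{L+1}$. By Lemma~\ref{l:pert}, a grid of mesh $N^{-C(L+1)}$ on the live weights gives the cover.

Under (a), replace $\psi$ by $\psi_T$. The errors in successive hidden layers satisfy $E_{l+1}\le\Lambda NR\,E_l+e^{-T}$. For $T=CN^3$ the output therefore changes by at most $n^{-2}$. Let $\bar D\le N^C$, $\bar D\ge2$, be an integer bounding the degree and the number of pieces of $\psi_T$.

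We use Warren's bound in the following form \cite[Corollary 2.1]{GJ}: $M$ polynomials of degree at most $q$ in $v$ real variables have at most $(8eqM)^v$ sign vectors in $\{-1,0,1\}^M$.

Partition the parameter space in stages $r=0,\dots,L$. At the start of stage $r$, on each cell, every entry of $a_1,\dots,a_r$ at every $x_i$ stays in a fixed piece of $\psi_T$. On such a cell the entries of $a_{r+1}$ are fixed polynomials. Their degree in each weight of layer $l\le r$ is at most $\bar D^{r-l}$. For each such weight $w$, treat $w,w^{\bar D},\dots,w^{\bar D^{r-l}}$ as separate variables, and expand exponents in base $\bar D$. This can only increase the number of sign vectors. It gives polynomials in
\[
v_r=\sum_{l\le r}(r-l+1)W_l(z)
\]
variables, of total degree at most $\bar Dv_r\le N^C$.

For $r<L$, split the cell by comparing these polynomials with the breakpoints of $\psi_T$. For $r=L$, compare the outputs minus $y_i$ with the points of $n^{-2}\mathbb Z\cap[-n,n]$. There are at most $N^C$ comparisons, so each cell splits into at most $N^{Cv_r}$ cells. On a final cell each clipped residual varies by at most $n^{-2}$. The claim follows from $\sum_rv_r\le\sum_l(L+1-l)^2W_l(z)$.

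Under (b), use the same partition with $\psi$ itself. The polynomials at stage $r$ have total degree at most $r+1$ in at most $W(z)$ variables. Hence there are at most $N^{C(L+1)W(z)}$ final cells.
\end{proof}

\begin{lemma}[Log-normal against Gamma]\label{l:ln}
Let $q$ be log-normal with mean $ar/\beta$, and let its logarithm have variance $v$. Then
\[
\KL(q,\Ga(a,\beta))=\kappa(a)+a(r-1-\log r)+\tfrac12(av-1-\log(av)),
\]
where $\kappa(a)=\log\Gamma(a)-(a-\frac12)\log a+a-\frac12\log2\pi\in(0,\frac1{12a})$. The minimum over $q$ is $\kappa(a)$ for every $\beta$.
\end{lemma}
\begin{proof}
If the logarithm has mean $m$, the divergence equals
\[
-\tfrac12\log(2\pi ev)-a(m+\log\beta)+\beta e^{m+v/2}+\log\Gamma(a).
\]
Substitute $\beta e^{m+v/2}=ar$. The bounds on $\kappa$ are Stirling's inequalities.
\end{proof}

\section{Requisite Lemmas and Proof of Theorem~\ref{t:main}}
The next lemma contains all that we use about the slabs. It is proved in Appendices~\ref{a:gl} and~\ref{a:ghs}.

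\begin{lemma}[Scales]\label{l:scale}
For each prior there are $\kappa_l\in[0,1/3]$ with the following properties. Put $K_0=\sum_{l=0}^Lk_{l+1}\kappa_l$.
\begin{enumerate}
\item[(1)] For any value of the global scales, every variational law of the local scales of row $(l,j)$ has divergence at least $\kappa_l$ from their conditional prior.
\item[(2)] $\pi(\mathcal B\mid z)\le Ce^{-3n}$ for every $z$.
\item[(3)] For every $z$ and $B\ge1$, some variational law of all the scales has divergence at most $K_0+C|z|\log(NB)$ from their prior. Under this law, each active row satisfies
\[
\E_q\log V_{lj}\le C\log(NB),\quad\E_qV_{lj}^{-1}\le C(B^{-2}+\creg^{-2}),\quad\E_q\log V_{lj}+\log\E_qV_{lj}^{-1}\le C/D_l .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Cancellation]\label{l:cancel}
Every $q\in\mathcal Q$ satisfies $\KL(q,\pi)-K_0\ge\KL(\tilde q,\tilde\pi)-\frac13\E_q\pen(z)-\frac13$.
\end{lemma}
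\begin{proof}
Apply the chain rule, revealing the local scales of the pruned rows last. The variables revealed first include $(\theta,z)$, so they contribute at least $\KL(\tilde q,\tilde\pi)$. Given them, the remaining scales are independent across rows under both laws. Under $q$ they have their variational laws. Under $\pi$ they have their prior laws given the global scales, because a pruned row is zero whatever its scale. By Lemma~\ref{l:scale}(1) they contribute at least
\[
\E_q\sum_{l,j}(1-z_{lj})\kappa_l\ge K_0-\tfrac13\E_q|z| .
\]
Finally, $|z|\le\pen(z)+1$.
\end{proof}

\begin{lemma}[Kullback--Leibler condition]\label{l:kl}
There is a nonrandom $q\in\mathcal Q$ with $\E\mathcal L(q)-K_0\le C\mathcal R_n$.
\end{lemma}
\begin{proof}
Take $z$ and $\theta^*\in\Theta_z$ within $1$ of the infimum in \eqref{e:oracle}. We may assume that the idle weights of $\theta^*$ vanish. Put $B=B(\theta^*)$ and $\sigma=N^{-4}\Lambda^{-L}B^{-1}$. Set $\gamma_{lj}=z_{lj}$, and take the scales from Lemma~\ref{l:scale}(3). Give each live weight the law $N(\theta_i^*,\sigma^2)$. Give each idle weight of row $(l,j)$ the law $N(0,1/\E_qV_{lj}^{-1})$.

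The indicators contribute at most $\pen(z)+|z|\log N+L$ to $\KL(q,\pi)$, since $-\log(1-\lambda_{lj})\le1/k_{l+1}$. An idle weight contributes
\[
\tfrac12\big(\E_q\log V_{lj}+\log\E_qV_{lj}^{-1}\big)\le C/D_l ,
\]
so all idle weights together contribute at most $C|z|$. A live weight contributes
\[
\tfrac12\big(\E_q\log V_{lj}-\log\sigma^2+(\theta_i^{*2}+\sigma^2)\E_qV_{lj}^{-1}-1\big).
\]
Use $\|w^*_{lj}\|_2\le B$ and $|z|\le W(z)$, and add the contribution of the scales. This gives
\[
\KL(q,\pi)-K_0\le\pen(z)+CW(z)(L+\log(NB))+C\|\theta^*\|_2^2/\creg^2 .
\]

Under $q$ the live weights are within $\sigma G$ of those of $\theta^*$, where $G$ is the largest modulus of at most $N^3$ standard normal variables. Since $LN\sigma\le1$, Lemma~\ref{l:pert} gives
\[
\E_q\|\eta_\theta-\eta_{\theta^*}\|_\infty^2\le N^4\Lambda^{2L}B^2\sigma^2\,\E_q[G^2e^{2G}]\le C/N .
\]
Hence $-\E\E_q\ell=\frac n2\E_q\|\Delta_\theta\|^2_{L^2(P_X)}\le n\|\Delta_{\theta^*}\|_{L^2(P_X)}^2+C$.
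\end{proof}

\begin{lemma}[Uniform likelihood bound]\label{l:lik}
There is a constant $C_1\ge1$ such that
\[
S_1=\Big(\sup_{z,\ \theta\in\Theta_z}\Big\{\ell(\theta)+\frac n{12}\dH^2(\theta)-C_1H(z)-2n\one_{\mathcal B}\Big\}\Big)_+
\]
satisfies $\E S_1\le C$.
\end{lemma}
\begin{proof}
On $\mathcal B$, use $\ell\le\|e\|_2^2/2$, $\dH^2\le1$ and $\E(\|e\|_2^2/2-n)_+\le C$. Outside $\mathcal B$, write $\Delta_i=\Delta_\theta(X_i)$ and $f_\theta=\min(\Delta_\theta^2,1)$. By \eqref{e:hell}, $\ell+\frac n{12}\dH^2\le I_1+I_2/4$, where
\[
I_1=\sum_i(e_i\Delta_i-\Delta_i^2/4),\qquad I_2=\frac n3\int f_\theta\,dP_X-\sum_if_\theta(X_i).
\]

For $I_1$, condition on the design. Since $e\Delta-\Delta^2/4=e^2-(\Delta/2-e)^2$, replacing each $\Delta_i$ by $[\Delta_i]_n$ lowers $I_1$ by at most $\sum_i(|e_i|-n/2)_+^2$. Passing to a point $a$ of the cover in Lemma~\ref{l:ent}, with $y_i=\eta_0(X_i)$, changes it by at most $2n^{-2}\sum_i(|e_i|+n/2)$. Both errors have bounded expectation. For fixed $a$,
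\[
\E\exp\Big\{\tfrac12\sum_i(e_ia_i-a_i^2/4)\Big\}=1 .
\]
Sum over the covers and use $y_+\le2e^{y/2}$. This gives $\E(\sup\{I_1-2C_2H\})_+\le C$.

For $I_2$, let $X_1',\dots,X'_n$ be an independent copy of the design. Put $f_i=f_\theta(X_i)$ and $f_i'=f_\theta(X_i')$. Apply Jensen's inequality, and swap $X_i$ with $X_i'$ according to independent uniform signs $\varepsilon_i$. We obtain
\[
\E(\sup\{I_2-C_2H\})_+\le\E\Big(\sup\Big\{\sum_i\Big[\tfrac23\varepsilon_i(f_i'-f_i)-\tfrac13(f_i'+f_i)\Big]-C_2H\Big\}\Big)_+ .
\]
Condition on both designs. The function $f_\theta$ is a $2$-Lipschitz function of $[\Delta_\theta]_n$, so passing to the cover costs at most $C/n$. For fixed $f_i,f_i'\in[0,1]$, the exponential of the sum has mean at most
\[
\exp\sum_i\big[\tfrac29(f_i'-f_i)^2-\tfrac13(f_i'+f_i)\big]\le1 .
\]
Summing over the covers completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
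Put $\delta=1/(3C_1\rho)$ and
\[
S_2=\int\exp\{(1-\delta)\ell(\theta)+\pen(z)+3n\one_{\mathcal B}\}\,d\tilde\pi .
\]
For each $\theta$ we have $\E e^{(1-\delta)\ell}\le1$. Also $\sum_z\pi(z)e^{\pen(z)}\le\prod_{l<L}(1+1/k_{l+1})^{k_{l+1}}\le e^L$. Lemma~\ref{l:scale}(2) therefore gives $\E S_2\le Ce^L$.

By the Donsker--Varadhan inequality, every $q\in\mathcal Q$ satisfies
\[
(1-\delta)\E_q\ell\le\KL(\tilde q,\tilde\pi)+\log(1+S_2)-\E_q[\pen+3n\one_{\mathcal B}].
\]
By Lemma~\ref{l:lik} and \eqref{e:rho},
\[
\delta\E_q\ell\le S_1+\omega_L+\E_q\Big[-\frac{\delta n}{12}\dH^2+\frac13\pen+2n\one_{\mathcal B}\Big].
\]
Add the two bounds and apply Lemma~\ref{l:cancel}. Simultaneously for all $q\in\mathcal Q$,
\[
\E_q\Big[\frac{\delta n}{12}\dH^2+\frac13\pen+n\one_{\mathcal B}\Big]\le\mathcal L(q)-K_0+S_1+\log(1+S_2)+\omega_L+1 .
\]
Take $q=\Pi^*$, and compare $\mathcal L(\Pi^*)$ with the value at the law of Lemma~\ref{l:kl}. Since $\mathcal R_n\ge L+\omega_L$, taking expectations yields
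\begin{equation}\label{e:full}
\E\int\Big[\frac n\rho\dH^2+\pen+n\one_{\mathcal B}\Big]d\Pi^*\le C\mathcal R_n .
\end{equation}
The last assertion of the theorem follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:compare}]
Let $\theta$ attain $\xi$, with its active rows listed first. Then
\[
\log B(\theta)\le\sum_l\big(\log B_l+\tfrac12\log(k_l+1)\big),\qquad\|\theta\|_2^2\le\sum_ls_l^*B_l^2 .
\]
In (ii), $\rho=2$, $W\lesssim s(s+p)$ and $\pen\lesssim s(s+p)\log n$. The claim follows from Theorem~\ref{t:main}.

In (i), $\sum r_l\to0$ forces $N=n$ for large $n$. We have $H(z)\le\omega_L+2\omega_0\sum_{l<L}s_l(k_l+1)$ and $\vartheta_l\ge2(L+\log n)$. So we may take $\rho\lesssim L^2\log n/(L+\log n)$. Because $x_l-\log x_l\ge x_l/2$, each of $\omega_L$, $\pen$ and $\|\theta\|_2^2/\creg^2$ is $O(n\sum r_l)$. Moreover,
\[
L+\log(NB(\theta))\lesssim\vartheta_l+u\lesssim\vartheta_lu/\log n .
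\]
Hence $\mathcal R_n\lesssim n(\xi+\sum r_l)u/\log n$. Multiply by $\rho/n$ and use $\sum u_l=(L+1)u$. For fixed $L$, the same computation applies with $L+\log(NB(\theta))\lesssim\vartheta_l$ and $\rho\lesssim1$; and $u\asymp\log n$ for SS-GL and for $\creg$ polynomial in $n$, the range considered in \cite{JBM} and understood in the last sentence of (i).
\end{proof}

\section{Spike-and-Slab Group Lasso Proofs}\label{a:gl}
\begin{proof}[Proof of Lemma~\ref{l:scale} for SS-GL]
Put $\mathsf a_l=(D_l+1)/2\in[1,N]$ and $\kappa_l=\kappa(\mathsf a_l)$. Part (1) is Lemma~\ref{l:ln}.

For (2), let $\varepsilon=\min(a_0,1/2)$. A slab coordinate satisfies $\E_\pi|w|^\varepsilon\le\E_\pi(2\sigma_0^2\mathsf a_l/\varsigma^2)^{\varepsilon/2}\le CN$. Since $N\ge n$, it follows that $\pi(\mathcal B\mid z)\le CN^4e^{-\varepsilon N^2}\le Ce^{-3n}$.

For (3), give $\varsigma^2$ mean $2B^{-2}$ and log-variance $N^{-3}$. Its divergence from the prior is at most $C\log(NB)$. Give every $\tau_{lj}^2$ mean $\mathsf a_lB^2$ and log-variance $1/\mathsf a_l$. Given $\varsigma^2$, Lemma~\ref{l:ln} applies with $r=\varsigma^2B^2/2$. We have $\E_qr=1$ and $\E_q\log r=-N^{-3}/2$. So each row contributes $\kappa_l+\mathsf a_lN^{-3}/2$, and all rows together contribute at most $K_0+1/2$. Finally,
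\[
\E_q\log V_{lj}\le\log(\sigma_0^2\mathsf a_lB^2),\qquad\E_qV_{lj}^{-1}=\frac{e^{1/\mathsf a_l}}{\sigma_0^2\mathsf a_lB^2},\qquad\E_q\log V_{lj}+\log\E_qV_{lj}^{-1}=\frac1{2\mathsf a_l}.\qedhere
\]
\end{proof}

\section{Spike-and-Slab Group Horseshoe Proofs}\label{a:ghs}
\begin{proof}[Proof of Lemma~\ref{l:scale} for SS-GHS]
Taking reciprocals preserves divergences and the log-normal family. So Lemma~\ref{l:ln} gives (1) with $\kappa_l=2\kappa(1/2)=1-\log2<1/3$.

For (2), note that $V_{lj}\le\sigma_0^2\alpha_{lj}\beta_{lj}\zeta_a\zeta_b$. Half-Cauchy variables have a finite moment of order $1/2$, so $\E_\pi|w|^{1/2}\le C$. This settles the case $R=e^{N^2}$ as before. Under A.2(c), $V_{lj}\le\sigma_0^2\creg^2$ gives $\pi(\mathcal B\mid z)\le2N^3e^{-N^2/(2\sigma_0^2)}\le Ce^{-3n}$.

For (3), give the scales of pruned rows the minimizing laws of Lemma~\ref{l:ln}. For active rows take $\log\alpha_{lj}\sim N(0,1/N)$ and $\log\beta_{lj}\sim N(2\log B,1/N)$. Take $\log\zeta_a,\log\zeta_b\sim N(0,1/N)$. Each of these $2|z|+2$ variables contributes at most $C\log(NB)$, by Lemma~\ref{l:ln}. For an active row,
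\[
V_{lj}^{-1}=\sigma_0^{-2}(\creg^{-2}+B^{-2}e^{-Z}),\qquad Z\sim N(0,4/N).
\]
This gives the first two bounds. The function $\log V_{lj}^{-1}$ is $1$-Lipschitz in $Z$. Gaussian concentration therefore gives $\log\E_qV_{lj}^{-1}-\E_q\log V_{lj}^{-1}\le2/N\le2/D_l$.
\end{proof}

\section{Proofs of Theorems~\ref{t:rate} and~\ref{t:front}}
\subsection{Decoding a tree with a small dense network}
Let $Q\subset[0,1)^t$ be a half-open dyadic cube with level $j(Q)$ and lower corner $x_Q$. Put $u_Q(x)=2^{j(Q)}(x-x_Q)$. A \emph{tree function} is
\[
f=\sum_{Q\in\mathcal T}\delta_{j(Q)}\one_Q\sum_{|\nu|\le\lfloor\alpha\rfloor}a_{Q\nu}u_Q^\nu,\qquad a_{Q\nu}\in\mathbb Z,\quad\delta_j>0,
\]
where $\mathcal T$ is finite, contains the unit cube and is closed under taking parents. Its \emph{cost} is $\sum_Qb_Q$, where $b_Q=\sum_\nu\log_2(2+|a_{Q\nu}|)\ge1$. It is \emph{$A$-bounded} if all $2^{j(Q)}$ and $|\delta_{j(Q)}a_{Q\nu}|$ are at most $n^A$.

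\begin{lemma}\label{l:dec}
Assume A.4, and fix $t,\alpha,A,K,c>0$. There are $L_0$ and $C$ such that the following holds for large $n$. Let $f$ be an $A$-bounded tree function of cost at most $b\in[n^c,n]$, and let $\bar P$ be a law on $[0,1]^t$. Then there are a dense network $g_\theta$ and a measurable map $x\mapsto\tilde x\in[0,1)^t$ with
\[
\|\tilde x-x\|_\infty\le n^{-A-1},\qquad\int\big(g_\theta(x)-[f(\tilde x)]_K\big)^2\,d\bar P(x)\le C/n .
\]
The network has at most $L_0$ hidden layers, of width at most $C\sqrt{b/\log n}$. It satisfies $\log B(\theta)\le C\log n$ and $\|\theta\|_2^2\le Cb$.
\end{lemma}
\begin{proof}
\emph{Step 1: programs.} Let $T=\lceil C'b/\log n\rceil$ for a large constant $C'$. A \emph{lookup} is a map $\mathbb Z\to\mathbb Z$ that is constant on each of at most $T$ intervals partitioning $\mathbb Z$. A \emph{program} is a sequence of a bounded number of lookups and integer affine combinations. All its constants and intermediate values must be bounded by $n^C$.

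Let $m\asymp n^{c/3}$ be a power of two, so that $m^2\le T$. A nonnegative integer below $n^C$ has a bounded number of digits in base $m$. Its leading digit is a lookup. By subtracting and repeating, a program finds all its digits. A function of two digits $y,y'$ is a lookup applied to $my+y'$. Consequently, programs can multiply integers, after a shift that makes them nonnegative. Working digit by digit, they can also divide a nonnegative integer by a fixed power of two with rounding down, and interleave the binary digits of $t$ integers.

\emph{Step 2: cutting the tree.} Let $h=\lfloor c'\log_2n\rfloor$ for a small $c'>0$. Working up from the leaves, define the load of $Q$ as $b_Q$ plus the loads of its unmarked children. Mark $Q$ if its load exceeds $h$, and also mark the root. The loads of marked cubes are sums over disjoint sets, so at most $1+b/h$ cubes are marked.

The \emph{cluster} of a marked cube $Q^*$ consists of the unmarked cubes whose nearest marked ancestor is $Q^*$. It has cost at most $2^th$ and lies within $h$ levels of $Q^*$. The \emph{type} of $Q^*$ records its level, the positions of the cluster's cubes relative to $Q^*$, and their coefficients. The positions are described by $2^t$ bits per cube, and the coefficients of $Q$ by a prefix code of length $O(b_Q)$. Hence there are at most $(1+A\log_2n)2^{Ch}$ types, with $C$ free of $c'$. Choose $c'$ so that $2^{th}$ times this number is at most $n^{c/2}\le T$.

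\emph{Step 3: evaluating $f$ on a grid.} Choose an integer $E$ with $2n^{A+1}\le2^E<4n^{A+1}$. Let $\tilde x=2^{-E}y$ with $y\in\{0,\dots,2^E-1\}^t$. Let $Q^*$ be the smallest marked cube containing $\tilde x$, and put $u=u_{Q^*}(\tilde x)$. A cube of $\mathcal T$ that contains $\tilde x$ is $Q^*$, an ancestor of $Q^*$, or a member of its cluster. Thus
\[
f(\tilde x)=F_1(u)+F_2(u),
\]
where the polynomial $F_1$ depends only on $Q^*$, and the polynomial $F_2$ depends only on the type of $Q^*$ and on $\lfloor2^hu\rfloor$. Their degrees are at most $\lfloor\alpha\rfloor$, and their coefficients are at most $n^C$. Round these coefficients to multiples of $1/n$, and store the numerators.

Interleaving the binary digits of $y$ maps each cube of $\mathcal T$ to an interval of integers. So $Q^*$ is a step function of the interleaved integer, with at most $3+2b/h\le T$ pieces. A bounded number of lookups now returns $2^{j(Q^*)}$, $2^Ex_{Q^*}$, the index of the type, and the coefficients of $F_1$. Multiplication gives $2^Eu=2^{j(Q^*)}(y-2^Ex_{Q^*})$, and division gives $\lfloor2^hu\rfloor$. By Step 2, further lookups return the coefficients of $F_2$. A program therefore computes an integer $Z$ with
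\[
\big|Z/(n2^{E\lfloor\alpha\rfloor})-f(\tilde x)\big|\le C/n .
\]

\emph{Step 4: a lookup takes two ReLU layers.} Let $G=\lceil\sqrt T\rceil$. Group the intervals into at most $G$ consecutive blocks of at most $G$ intervals each. On a block, the lookup equals $v_0+\sum_{i=1}^Gv_i\one\{y\ge y_i\}$, where the integers $v_i,y_i$ depend on the block. For integers,
\[
\one\{y\ge s\}=(y-s+1)_+-(y-s)_+ .
\]
Hence all the $v_i$ and $y_i$ are affine functions of one layer of $2G$ nodes. Take a constant $V\le n^C$ that bounds every $|v_i|$. A second layer of $2G$ nodes then gives
\[
v_i\one\{y\ge y_i\}=\big(V(2y-2y_i+1)+v_i\big)_+-\big(V(2y-2y_i+1)\big)_+ .
\]
The boundedly many other values are carried along by $y=y_+-(-y)_+$.

\emph{Step 5: real inputs.} For $v\in(0,1)$, put $\chi_i=(2^E-1)x_i+v$, $y_i=\lfloor\chi_i\rfloor$ and $\tilde x=2^{-E}y$. Then $\|\tilde x-x\|_\infty\le2^{1-E}\le n^{-A-1}$. By averaging over $v$, we can fix $v$ so that all the $\chi_i$ have fractional part at most $1-1/n$, outside a set of $\bar P$-measure at most $t/n$. For such $\chi_i$ and integer $s$,
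\[
\one\{\chi_i\ge s\}=(n(\chi_i-s)+1)_+-(n(\chi_i-s))_+ .
\]
Subtracting integers preserves fractional parts. So the digit extraction of Step 1 computes $y$ exactly, with a bounded number of layers of width $O(m)$. Follow it by the program, rescale, and clip using $[y]_K=(y+K)_+-(y-K)_+-K$.

We obtain a ReLU network $g$ with $L_1\le C$ hidden layers of width $O(\sqrt T)$. Its rows have $\ell_1$ norm at most some $S\in[1,n^C]$. It is bounded by $K$ everywhere, and it is within $C/n$ of $[f(\tilde x)]_K$ outside the exceptional set. So it has the required $L^2(\bar P)$ error.

\emph{Step 6: the activation $\psi$ and small weights.} Add to each layer a node carrying the constant $1$. Then $g(x)=\Phi(x,1)$ for a ReLU network $\Phi$ without biases. Divide every weight of $\Phi$ by $S$. By homogeneity, the new network maps $(Mx,M)$ to $MS^{-L_1-1}g(x)$ for every $M>0$. Its rows have $\ell_1$ norm at most one. Replacing ReLU by $\psi$ therefore changes its output by at most $L_1\sup_y|\psi(y)-y_+|$.

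Take $M=m^{L_2}\ge nS^{L_1+1}$ with $L_2$ bounded. Since $\psi(my)-\psi(-my)=my$, the vector $(Mx,M)$ is produced exactly by $L_2$ layers of $2t+2$ nodes. Finally, multiply the output row by $S^{L_1+1}/M\le1/n$. The result $g_\theta$ is uniformly within $C/n$ of $g$. A bounded number of its rows have $\ell_1$ norm at most $2m$, and the others have norm at most $2$. Hence $\log B(\theta)\le C\log n$ and $\|\theta\|_2^2\le C(m^2+\sqrt T)\le Cb$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}
Put $\varepsilon=\sqrt{\mu/n}$, so that $b=\varepsilon^{-2d/(2\alpha+d)}$. By A.5, $n^c\le b\le n^{1-c}$ for some $c>0$. We first find a constant $A$ and an $A$-bounded tree function $f$ of cost $O(b)$ such that
\begin{equation}\label{e:tree}
\int\big([f(\tilde x)]_K-g_0(x)\big)^2\,d\bar P\lesssim\varepsilon^2b\quad\text{whenever }\|\tilde x-x\|_\infty\le n^{-A-1}.
\end{equation}

\emph{Class (H).} Choose $J$ with $2^{Jd}\asymp b$. Let $\mathcal T$ consist of the cubes of level at most $J$ that lie within distance $2^{-J}$ of the support. Then $|\mathcal T|\lesssim b$. Put $\delta_j=2^{-j\alpha}$, and let $f_Q$ be the sum of the terms of $Q$ and its ancestors. Starting from the root, choose the $a_{Q\nu}$ so that the coefficients of $f_Q$, as a polynomial in $u_Q$, are within $\delta_{j(Q)}$ of those of the Taylor polynomial of $g_0$ at $x_Q$.

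Then $|f_Q-g_0|\lesssim\delta_{j(Q)}$ on $Q$. Comparing with the parent and using the equivalence of norms on polynomials gives $|a_{Q\nu}|\le C$. So the cost is $O(b)$. For large $A$ and $x$ in the support, $\tilde x$ lies in a level-$J$ cube of $\mathcal T$. Thus $|f(\tilde x)-g_0(x)|\lesssim2^{-J\alpha}+1/n$. Since $2^{-2J\alpha}\asymp\varepsilon^2b$, \eqref{e:tree} follows.

\emph{Class (B).} Put $\Psi_{-1}=0$. On a cube $Q$ of level $j$, write $\Psi_j-\Psi_{j-1}=2^{jt/2}\sum_\nu c_{Q\nu}u_Q^\nu$, and let $c_Q=\max_\nu|c_{Q\nu}|$. With $\beta=\alpha-t(1/r-1/2)>0$, the equivalence of norms gives
\[
\sum_{j(Q)=j}c_Q^r\lesssim2^{-j\beta r}.
\]
For $y>0$ put $\Xi_j(y)=\min(2^{jt},y^{-r}2^{-j\beta r})$. This decays geometrically on both sides of the point where the two terms meet. Hence
\[
\sum_j\Xi_j(y)\le\Big(\sum_j\Xi_j(y)^{1/2}\Big)^2\lesssim y^{-2t/(2\alpha+t)} .
\]

Take $\delta_j=\varepsilon2^{jt/2}$, and let $a_{Q\nu}$ be $c_{Q\nu}/\varepsilon$ rounded toward zero. Let $\mathcal T$ be the smallest tree containing every $Q$ with $c_Q\ge\varepsilon$. Each of its cubes other than the root contains such a $Q$. So it has $O(\Xi_j(\varepsilon))$ cubes of level $j$, and the cost is at most
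\[
C|\mathcal T|+C\sum_{i\ge0}\#\{Q:c_Q\ge2^i\varepsilon\}\lesssim\sum_{i\ge0}\sum_j\Xi_j(2^i\varepsilon)\lesssim b .
\]
The squared $L^2(dx)$ rounding error at level $j$ is at most $C\sum_{j(Q)=j}\min(\varepsilon,c_Q)^2\lesssim\varepsilon^2\Xi_j(\varepsilon)$. Since $\Psi_j\to g_0$ in $L^r$, the triangle inequality gives $\|f-g_0\|_{L^2(dx)}^2\lesssim\varepsilon^2b$.

The depth $J$ of $\mathcal T$ satisfies $2^J\lesssim n^{1/(2\beta)}$. On each level-$J$ cube, $f$ is a polynomial with gradient $O(2^{J(1+t/2)})$. For large $A$, therefore, $f$ is $A$-bounded, and $|f(\tilde x)-f(x)|\lesssim1/n$ outside a set of Lebesgue measure $O(1/n)$. The density bound now gives \eqref{e:tree}.

\emph{The oracle network.} Apply Lemma~\ref{l:dec}. Reach depth $L$ by putting in front layers of $2t$ nodes that carry $\psi(\pm x_i)$. Place all active nodes first in their layers; they fit because $k_l\ge\sqrt n$. By Jensen's inequality and \eqref{e:tree},
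\[
n\|\eta_\theta-\eta_0\|^2_{L^2(P_X)}\le n\|g_\theta-g_0\|^2_{L^2(\bar P)}\lesssim\mu b .
\]
Since $L\lesssim\log n$, we have $W\lesssim b/\log n$, $\log B(\theta)\lesssim\log n$ and $\|\theta\|_2^2\lesssim b$. The wide layers are among the last $L_0$, where $\omega_l\lesssim\log n$. Hence $\pen\lesssim\mu(L^3\log n+b)\lesssim\mu b$, and $\mathcal R_n\lesssim\mu b$. Theorem~\ref{t:main} and \eqref{e:Hpen} give
\begin{equation}\label{e:both}
\E\int\dH^2\,d\Pi^*\lesssim\frac{\mu b}n=b^{-2\alpha/d},\qquad\E\int H(z)\,d\Pi^*\lesssim b .
\end{equation}
Finally, $H\ge W\log n$.\qed

\subsection{Proof of Theorem~\ref{t:front}}
\begin{lemma}\label{l:low}
In the setting of Theorem~\ref{t:front} there is $c_1>0$ with the following property. For $1\le h\lesssim n^{p/(2\alpha+p)}$ and large $n$, some $\eta_0\in\mathcal C_p^\alpha(1)$ satisfies $\dH^2(\theta)\ge c_1h^{-2\alpha/p}$ whenever $H(z)\le h$ and $\theta\in\Theta_z\setminus\mathcal B$.
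\end{lemma}
\begin{proof}
Let $m=\lceil(C_3h)^{1/p}\rceil$ and $G=m^p$, with $C_3$ large. Fix a smooth $\phi$, supported in $(0,1)^p$, that equals one on $[1/4,3/4]^p$. For a small constant $a\in(0,1]$ put $\beta=am^{-\alpha}$. The functions
\[
\eta_v(x)=\beta\sum_{i\in\{0,\dots,m-1\}^p}v_i\phi(mx-i),\qquad v\in\{-1,1\}^G,
\]
lie in $\mathcal C^\alpha_p(1)$. For large $n$ we have $G\le2n$ and $\beta>4n^{-2}$.

Suppose that each $v$ admits a network $\theta_v$ of the stated kind with $\int\min((\eta_{\theta_v}-\eta_v)^2,1)\,dx\le2^{-p}\beta^2/64$. Then its error is at least $\beta/2$ only on a set of measure at most $2^{-p}/16$. Put $x_i=(i+U)/m$, and average over $U$ uniform on $[1/4,3/4]^p$. For some $U$, at least half of the vectors $v$ satisfy $|\eta_{\theta_v}(x_i)-\beta v_i|<\beta/2$ at all but $G/8$ indices.

By Lemma~\ref{l:ent}, the clipped value vectors of these networks are covered by at most $e^{C_2h}$ points. Each such $v$ lies within Hamming distance $G/8$ of the sign vector of one of these points. By Hoeffding's inequality, a Hamming ball of that radius has at most $2^Ge^{-9G/32}$ elements. So $e^{C_2h}\ge\frac12e^{9G/32}$, which is false for large $C_3$. The lemma follows from \eqref{e:hell}.
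\end{proof}

\emph{Upper bounds.} In both cases $H(z)\asymp W(z)L\log n$. In case (i) the bounds are \eqref{e:both}.

In case (ii) we use Theorem 3.1 of Nagler \cite{Nag}. It provides an integer $A$ and a constant $C$, depending only on $\alpha$ and $p$, with the following property. For all integers $s\ge2$ and $L'\ge1$, every $\eta_0\in\mathcal C_p^\alpha(1)$ is uniformly within $C(s^2L'^2\log s)^{-\alpha/p}$ of a ReLU network with $AL'$ hidden layers, width at most $As$ and parameters bounded by one.

Take $L'=\lfloor L/A\rfloor$ and $s=\lceil\sqrt{b/(L^2\log n)}\,\rceil$, and pad with identity layers. Then $\log s\asymp\log n$, so the squared error is $O(b^{-2\alpha/p})$. Further,
\[
\|\theta\|_2^2\le W\lesssim Ls^2,\qquad\log B(\theta)\lesssim L\log n,\qquad\pen\lesssim\mu L^2s^2\log n .
\]
Thus $\mathcal R_n\lesssim\mu b$, and \eqref{e:both} holds again.

\emph{Lower bounds.} Suppose ${\rm Size}(\widehat\Pi)\lesssim b/(L\log n)$. Apply Lemma~\ref{l:low} with $h$ a large multiple of $b$. By Markov's inequality, the event $\{H\le h\}\setminus\mathcal B$ has probability at least $1/2$. Hence ${\rm Risk}(\widehat\Pi)\gtrsim b^{-2\alpha/p}$.

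Suppose instead that ${\rm Risk}(\widehat\Pi)\lesssim b^{-2\alpha/p}$. Take for $h$ a small multiple of $b$, so that $c_1h^{-2\alpha/p}\ge4\,{\rm Risk}(\widehat\Pi)$. At the truth given by the lemma, $\{H\le h\}\setminus\mathcal B$ has probability at most $1/4$. So $H>h$ with probability at least $1/2$, and ${\rm Size}(\widehat\Pi)\gtrsim b/(L\log n)$.

Both arguments apply to $\Pi^*$, because \eqref{e:full} gives $\E\Pi^*(\mathcal B)\lesssim\mu b/n\to0$.\qed

\end{document}
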